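\documentclass[aps,pre,preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\In}{\operatorname{in}}
\newcommand{\Out}{\operatorname{out}}

\begin{document}

\title{Permanent memory of the initial history in a competitive population with limited resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the resource level $L$ slightly exceeds half of the population $N$, the Binary-Agent-Resource (B-A-R) model locks into an Eulerian trail of its history space. We ask which trail is selected, and whether the population ever forgets the $m$-bit history used to start the game. For an infinite population with two uniformly allocated strategies per agent and zero initial scores, we solve the locked state exactly for every $m$ and every initial history. For $m\ge2$, the $2^m$ initial histories select $2^m-2$ different trails. For large $m$, with the fraction $\rho$ of ones in the initial history bounded away from zero, the attendance fluctuations and the excess resource needed to unlock the trail are both proportional to $\rho^{-1/2}$. We prove that the plateau $w_{max}=1/2$ ends exactly at the unlocking point for the all-ones history and, for large $m$, whenever $\rho$ stays below a constant less than $4/9$. In the other cases its width is determined within a factor $3/2$. Changing only the initial history can change this width by an unbounded factor, of order $\sqrt{m/\ln m}$.
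\end{abstract}

\maketitle

\section{Introduction}

Agents who compete for a scarce resource create the record from which they learn. Arthur's bar-attendance problem \cite{arthur} and the Minority Game (MG) \cite{cz} are the standard models of this feedback. In the MG, the agents react to the last $m$ winning options. No such record exists when the game begins, so an arbitrary string of $m$ bits has to be supplied. We call this string the \emph{seed}. It leaves the agents' memory after $m$ turns, and no points are awarded for it.

The efficient phase of the MG is known to depend on the initial \emph{scores} of the strategies \cite{hc}. The history has been thought to matter much less, and it has been debated whether it can be replaced by random bits altogether \cite{cavagna,cm}. Jefferies \emph{et al.} \cite{jhj} identified Eulerian trails of the history space as attractors of the efficient phase. Such trails were studied further in Ref.~\cite{ww}, and Acosta \emph{et al.} \cite{acosta} proved the underlying period-two dynamics for a population containing every possible agent.

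The Binary-Agent-Resource (B-A-R) model \cite{jhzt} replaces the minority rule by a resource level $L$. Chan, Lo, Hui and Johnson \cite{chan,chan2} found that the highest success rate $w_{max}$ forms plateaux as $L$ increases. They derived the transition points for $m=1$, and for general $m$ in the states whose histories contain at most one `0'. They also made two numerical observations. A level slightly above $N/2$ locks the system into an Eulerian trail, and changing the seed moves the transitions very little, if at all.

In the present work we ask which of the $2^{2^m-m-1}$ Eulerian trails is selected, and how much resource is needed to leave it. We find that the seed decides both, even in an infinite, uniformly allocated population. Its $m$ bits are amplified into a pattern of scores over all $2^m$ histories. For large $m$, this pattern fixes the attendance fluctuations and the position of the first transition at leading order.

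The locked dynamics is an Eulerian, or rotor-router, walk. It is well known that such a walk ends in some Eulerian trail \cite{pddk,holroyd}. For the all-zeros seed it is Martin's prefer-one construction of a de Bruijn sequence \cite{martin,fred}, which has been extended to other rotation-invariant sets of strings in Ref.~\cite{sww}. To our knowledge, the solution for a general seed and its consequences for the game are new.

The paper is organized as follows. Section~II defines the model and Sec.~III states the results. Section~IV relates the attendance to the scores. Section~V solves the motion in history space, and Sec.~VI derives the success rates, the transition and the response to perturbations. Section~VII discusses what remains open.

\section{Model}

At each timestep, each of $N$ agents either accesses the resource (action `1') or abstains (action `0'). The outcome is `1' if the number $n_1$ of accessing agents is at most $L$, and `0' otherwise. An agent wins if its action equals the outcome. The history $h$ consists of the last $m$ outcomes, and initially equals the seed $h_0$. We write
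\[
P=2^m,\qquad n=m+1,\qquad L=\tfrac12N(1+\lambda),
\]
and assume $\lambda>0$. The number of ones in a string $e$ is $|e|$, and $\rho=|h_0|/m$.

A strategy is a vector $a\in\{-1,1\}^P$, where $a_h=1$ means action `1' after history $h$. Each agent holds $s=2$ independent, uniformly chosen strategies. A strategy starts with no virtual points, and gains or loses one for each correct or incorrect prediction. Its score is therefore $a\cdot x$, where
\[
x_h=\#\{\text{outcomes `1' after }h\}-\#\{\text{outcomes `0' after }h\}.
\]
An agent plays its higher-scoring strategy and breaks ties with a fair coin. The sum $X=\sum_hx_h$ is the excess of ones over zeros in the outcome series.

For an agent holding $a$ and $a'$, put $\xi=(a-a')/2$. The $\xi_h$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The agent's mean action, in $\pm1$ notation, is $(a_h+a'_h)/2+\xi_h\sgn(\xi\cdot x)$, where $\sgn0=0$. In an infinite population we thus have $n_1/N=(1+g_h)/2$, and
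\begin{equation}\label{rule}
\text{the outcome is `1' if and only if}\quad g_h(x):=\E[\xi_h\sgn(\xi\cdot x)]\le\lambda .
\end{equation}
This is the setting of the analytic work in Ref.~\cite{chan}. \emph{All results refer to Eq.~\eqref{rule}, started from $x=0$, except Theorem~\ref{t4}(b), which treats finite $N$.} Since $g_h=0$ when $x_h=0$, every $x_h$ stays nonnegative.

An agent's success rate is its fraction of winning turns, averaged over its coin-tosses. In any turn, the strategy it plays gains at most as much as the maximum of its two scores. Its wins therefore exceed its losses by at most $X$. Equality holds for an agent whose strategies always say `1'. Hence the highest success rate over the first $t$ turns is
\begin{equation}\label{wmax}
w_{max}(t)=\frac12+\frac{X(t)}{2t},
\end{equation}
which is the frequency of ones, as observed in Ref.~\cite{chan}. We define the width of the first plateau by
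\[
\lambda_c(h_0)=\inf\{\lambda>0:\ w_{max}(t)\not\to1/2\}.
\]

\section{Results: Seed-driven states in the B-A-R model}

The history space is the de Bruijn graph. Its nodes are the histories, and its edges are the $n$-bit strings, each leading from its first $m$ bits to its last $m$ bits. An Eulerian trail is a closed path using every edge once.

Let $u=h_00$ be the seed followed by a zero. For an edge $e$, define
\begin{equation}
D(e)=\min_{u'}\#\{i:\ u'_i=1,\ e_i=0\},
\end{equation}
where $u'$ runs over the cyclic rotations of $u$. Let $B(h_0)$ be the following path of $2P$ steps from $h_0$. A history $h$ is first left by outcome `0' if $D(h0)>D(h1)$, and by `1' otherwise. Later departures from $h$ alternate.

The \emph{alternating series} is the outcome series, started at $h_0$, in which the departures from every history are $1,0,1,0,\dots$. Along it $x\in\{0,1\}^P$. Let $J=J(h_0)\le P$ be the largest value that $X$ takes along it. Finally, put
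\[
\gamma_j=4^{-j}\binom{2j}{j}.
\]
This sequence is strictly decreasing, and $\gamma_j\sim(\pi j)^{-1/2}$.

\begin{theorem}[The locked state]\label{t1}
The following hold for every $m$ and every seed.

(a) $B(h_0)$ is an Eulerian trail. The alternating series consists of passes $k=1,2,\dots$, where pass $k$ is $B(h_0)$ with the edges satisfying $D\ge k$ deleted. After $|h_0|$ passes it repeats $B(h_0)$ forever, and $X$ attains $J$ in each repetition.

(b) The game produces the alternating series if and only if $\lambda<\gamma_J$. If $\lambda\ge\gamma_J$, then from some time on every history with $x_h=1$ is followed by `1', so the locked state is never resumed.

(c) For $m\ge2$, the seeds give exactly $2^m-2$ cyclically distinct trails. The only coincidences are between $0^m$ and $0^{m-1}1$, and between $1^m$ and $1^{m-1}0$.
\end{theorem}

\begin{theorem}[Amplification of the seed]\label{t2}
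Uniformly over all seeds and all times in the periodic part of the alternating series,
\begin{equation}\label{amp}
X/P=\rho+O\big(m^{-1/3}\ln^{2/3}m\big)\qquad(m\to\infty).
\end{equation}
Suppose also that $\rho$ is bounded away from zero. Then $\gamma_J\sim(\pi\rho\,2^m)^{-1/2}$. For $\lambda<\gamma_J$, the long-run mean success rate $\langle w\rangle$ and the standard deviation $\sigma$ of $n_1$ satisfy
\begin{equation}\label{vol}
\frac12-\langle w\rangle\ \sim\ \frac{\sigma}{N}\ \sim\ \frac1{4\sqrt{\pi\rho\,2^m}} .
\end{equation}
\end{theorem}

\begin{theorem}[Width of the plateau]\label{t3}
For every $m$ and every seed, $\liminf_t w_{max}(t)>1/2$ whenever $\lambda\ge\max(\gamma_J,\frac32\gamma_P)$, and
\begin{equation}\label{bracket}
\gamma_J\le\lambda_c(h_0)\le\max\big(\gamma_J,\tfrac32\gamma_P\big).
\end{equation}
In particular, for fixed $\rho_1<4/9$ and large $m$, every seed with $\rho\le\rho_1$ has $\lambda_c=\gamma_J$. For the two constant seeds,
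\[
\lambda_c(1^m)=\gamma_P\quad\text{for all }m,\qquad
\lambda_c(0^m)=\Theta\big(\sqrt{m/\ln m}\,\big)\,\gamma_P\quad\text{as }m\to\infty .
\]
\end{theorem}

For a uniformly random seed, with probability tending to one, the trail thus unlocks at $(\sqrt2+o(1))\gamma_P$. The plateau ends between this value and $1.5\,\gamma_P$.

\begin{theorem}[Perturbations]\label{t4}
(a) Suppose that the outcomes of $q$ arbitrary turns are dictated from outside, with scores and history updated accordingly. If $\lambda\le0.4/(\sqrt P+q)$, the system still ends on the trail $B(h_0)$ of the original seed.

(b) Let $\lambda<\gamma_J$ and $\eta=\min(\lambda,\gamma_J-\lambda)$. A population of $N$ agents with random strategies and coin-tosses follows the alternating series for the first $T$ turns with probability at least $1-T\exp(-N\eta^2/2)$.
\end{theorem}

By part (a), for small $\lambda$ the seed is remembered even if the entire history is later overwritten. By part (b), when $\eta$ is at least of order $2^{-m/2}$, a sufficiently large multiple of $m2^m$ agents is enough to reach $B(h_0)$ and stay on it for many periods.

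Table~\ref{tab} gives the case $m=3$, for which Ref.~\cite{chan} reports a transition near $L=600$ at $N=1001$. The unlocking levels are spread over about $25$ agents. This is comparable to the sampling fluctuation $\sqrt N/2\approx16$, so the effect is easily missed at that size. The spread, however, is proportional to $N$.

\begin{table}[ht]
\begin{tabular}{|c|c|c|c|c|}
\hline
Seed & Outcomes along $B(h_0)$ & $J$ & $\gamma_J$ & Unlocking level\\
\hline\hline
000 & 1111011001010000 & 5 & 63/256 & 623.7\\
001 & 1110110010100001 & 5 & 63/256 & 623.7\\
010 & 1111010011000010 & 5 & 63/256 & 623.7\\
100 & 1111011000010100 & 6 & 231/1024 & 613.4\\
011 & 1101011000010011 & 7 & 429/2048 & 605.3\\
101 & 1001111010000101 & 7 & 429/2048 & 605.3\\
110 & 1011110000100110 & 8 & 6435/32768 & 598.8\\
111 & 1000010011010111 & 8 & 6435/32768 & 598.8\\
\hline
\end{tabular}
\caption{The locked states for $m=3$, obtained from Theorem~\ref{t1}. The last column is the infinite-population formula $N(1+\gamma_J)/2$ evaluated at $N=1001$.}\label{tab}
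\end{table}

\section{Agents' decisions and attendance}

Averaging Eq.~\eqref{rule} over $\xi_h$ gives, for $x_h\ge0$,
\begin{equation}\label{window}
g_h(x)=\tfrac12\Pr(-x_h\le Z<x_h),\qquad Z=\sum_{h'\ne h}\xi_{h'}x_{h'} ,
\end{equation}
because $Z$ is symmetric. Also, $g_h$ is odd in $x_h$. We write $S_j$ for a sum of $j$ independent copies of $\xi_h$.

\begin{lemma}\label{l1}
(a) If $x\in\{0,1\}^P$ has $j\ge1$ ones, then $g_h=\gamma_jx_h$.

(b) If $x_h\ge x_{h'}$, then $g_h\ge g_{h'}$.

(c) For any set $A$ of $j\ge1$ histories,
\[
\sum_{h\in A}g_h\le j\gamma_j,\qquad
\sum_hg_hx_h=\E|\xi\cdot x|\ge\gamma_j\sum_{h\in A}x_h .
\]
\end{lemma}

\begin{proof}
(a) For $x_h=1$, Eq.~\eqref{window} gives $\frac12\Pr(S_{j-1}\in\{-1,0\})=\gamma_j$.

(b) Let $\tilde\xi$ be $\xi$ with the entries $h$ and $h'$ exchanged. Then
\[
2(g_h-g_{h'})=\E\big[(\xi_h-\xi_{h'})\big(\sgn(\xi\cdot x)-\sgn(\tilde\xi\cdot x)\big)\big].
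\]
This is nonnegative because $\xi\cdot x-\tilde\xi\cdot x=(\xi_h-\xi_{h'})(x_h-x_{h'})$.

(c) Put $S=\sum_{h\in A}\xi_h$. By (a), $\E[\xi_h\sgn S]$ equals $\gamma_j$ on $A$ and zero elsewhere. Hence $\E[S\sgn(\xi\cdot x)]\le\E|S|=j\gamma_j$, and $\E|\xi\cdot x|\ge\E[(\xi\cdot x)\sgn S]=\gamma_j\sum_Ax_h$.
\end{proof}

We also need two bounds of Littlewood--Offord type. The first is a case of a theorem of Erd\H{o}s \cite{erdos}. Both follow from the symmetric chain decomposition \cite{btk}: the subsets of a $2r$-element set can be partitioned into chains, each containing one set of every size from $r-i$ to $r+i$ for some $i\ge0$.

\begin{lemma}\label{l2}
(a) If $\mu=\min_{h'}x_{h'}>0$ and $x_h\le3\mu/2$, then $g_h(x)\le\frac32\gamma_P$.

(b) Let $c\in\{0,1,2\}^P$, and let $x$ be an integer vector with $x\ge c$ entrywise. If $x_h=c_h=2$, then $g_h(x)\le g_h(c)$.
\end{lemma}

\begin{proof}
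Write each $\xi_{h'}+1$ as a sum of two fair bits. Up to a shift, $Z$ is then the weight of a uniformly random subset.

(a) Along a chain the weight increases in steps of at least $\mu$. At most three members of each chain therefore lie in the interval of Eq.~\eqref{window}. With $p_i=\Pr(S_{P-1}=i)$, this gives $2g_h\le p_0+2p_1\le\frac32(p_0+p_1)=3\gamma_P$.

(b) Condition on the bits with $c_{h'}=0$. Decompose the bits with $c_{h'}=1$ and those with $c_{h'}=2$ separately, and take one chain of each kind, of odd sizes $\alpha$ and $\beta$ respectively. We count the pairs whose total weight lies among four given consecutive integers.

A member of the second chain has at most four partners. A member of the first has at most two, and if it has two they are adjacent. Each adjacent pair in the second chain serves at most two members of the first. The count is therefore at most
\[
\min(2\alpha,\ \alpha+2\beta-2,\ 4\beta).
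\]

For $x=c$, the centered weights in the first chain are the integers $i$ with $|i|\le r=(\alpha-1)/2$. Those in the second are $1-\beta,3-\beta,\dots,\beta-1$, and the target interval is $[-2,1]$. An integer $i$ has two partners if $1-\beta\le i\le\beta-2$, and one if $i\in\{-\beta-1,-\beta,\beta-1,\beta\}$. The count is thus $2\alpha$ for $r\le\beta-2$, $\alpha+2\beta-2$ for $r\in\{\beta-1,\beta\}$, and $4\beta$ for $r>\beta$. So $c$ attains the bound for every pair of chains.
\end{proof}

\section{History space and selection of the trail}

\subsection{Flows in history space}

For an integer function $f$ on the edges, put
\[
\Out f(h)=f(h0)+f(h1),\quad \In f(h)=f(0h)+f(1h),\quad x^f_h=f(h1)-f(h0).
\]
We call $f$ a \emph{flow ending at $h$} if $\In f-\Out f=\delta_h-\delta_{h_0}$. Negative values of $f$ are allowed. The flow is \emph{closed} if $h=h_0$, and \emph{admissible} if $x^f\in\{0,1\}^P$. Whatever the outcomes, the numbers of times that the edges have been used form a flow ending at the current history, with $x^f=x$.

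A \emph{rotor step} of an admissible flow ending at $h$ adds one to $f(h1)$ if $x^f_h=0$, and to $f(h0)$ otherwise. The result is again an admissible flow. The alternating series is the rotor walk from $f=0$.

Let $\epsilon_i(e)=2e_i-1$. For a flow ending at $h$ and $1\le i\le m$,
\begin{equation}\label{shift}
\sum_ef(e)\,[\epsilon_{i+1}(e)-\epsilon_i(e)]=\sum_v[\In f(v)-\Out f(v)]\,\epsilon_i(v)=\epsilon_i(h)-\epsilon_i(h_0).
\end{equation}
The solution rests on the following rigidity property.

\begin{lemma}\label{l3}
An integer function $f$ is a closed admissible flow if and only if it is invariant under rotation of the string and increases by $0$ or $1$ whenever a `0' is changed to a `1'.
\end{lemma}

\begin{proof}
Sufficiency is immediate. For necessity, write $x=x^f$ and $y_h=f(1h)-f(0h)$. Since $\In f=\Out f$, we have $y_h\equiv x_h\pmod2$, and so $y_h^2\ge x_h^2$. On the other hand,
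\[
2\sum_ef(e)^2=\sum_h\big[\Out f(h)^2+x_h^2\big]=\sum_h\big[\In f(h)^2+y_h^2\big].
\]
Hence $|y_h|=x_h$ for all $h$. Equation~\eqref{shift} gives $\sum y_h=\sum x_h$, so $y=x$. It follows that $f(1h)=f(h1)$ and $f(0h)=f(h0)$, which is rotation invariance. The condition on the last bit then applies to every bit.
\end{proof}

We also record that a long stretch with little net change in the scores must explore the whole history space.

\begin{lemma}\label{l4}
Suppose that over an interval of more than $2P^2(M+1)$ turns, the net change of each $x_h$ is at most $M$ in absolute value. Then every edge is used in that interval.
\end{lemma}

\begin{proof}
Let $v_h$ be the number of departures from $h$. An edge from $h'$ to $h$ is used at most $v_h+1$ times, so $v_{h'}\le2(v_h+1)+M$. Equivalently, $v_{h'}+M+2\le2(v_h+M+2)$. If an edge out of some $h$ is unused, then $v_h\le M$. Every history $h'$ leads to this $h$ in $m$ steps, so $v_{h'}\le P(2M+2)$. Summing over $h'$ gives a contradiction.
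\end{proof}

\subsection{The selected trail}

By Lemma~\ref{l3}, $k-D$ is a closed admissible flow for each integer $k$, and it is the smallest one with value $k$ at $u$. The same lemma shows that the maximum of two closed admissible flows is another one. The next proof is a least-action argument of the kind used for rotor walks and sandpiles \cite{holroyd}.

\begin{lemma}\label{l5}
Let $f_0$ be a closed admissible flow, and let $k\ge f_0(h_01)$ be an integer. The rotor walk from $f_0$ passes through $\max(f_0,k-D)$. Consequently, the rotor walk from any admissible flow passes through $k-D$ for all large $k$.
\end{lemma}

\begin{proof}
Put $G=\max(f_0,k-D)$, so that $G(u)=k$. Let $f$ be the last flow of the walk with $f\le G$, and let it end at $h$. An admissible flow has $f(h1)=\lceil\Out f(h)/2\rceil$ and $f(h0)=\lfloor\Out f(h)/2\rfloor$. If $\Out f(h)<\Out G(h)$, the next flow would therefore still be at most $G$. Hence
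\[
\Out f(h)=\Out G(h)=\In G(h)\ge\In f(h).
\]
This forces $h=h_0$. Thus $f$ is closed and $f(u)=k$, which gives $f\ge k-D$. Since also $f\ge f_0$, we have $f=G$.

By Lemma~\ref{l4}, the walk from any admissible flow reaches $h_0$, where the flow is closed. The last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}(a)]
Consider first the auxiliary rotor walk from $-D$. Its first $2P$ steps are $B(h_0)$ by definition. By Lemma~\ref{l5} it passes through $1-D,2-D,\dots$. Hence $B(h_0)$ is Eulerian. Adding a constant does not affect rotor steps, so the same trail is repeated.

Let $f$ be a flow of this walk, ending at $h$, and put $f^+=\max(f,0)$. Then $0\le x^{f^+}\le x^f$. Moreover $\Out f^+=(\Out f)^+$ and $\In f^+\ge(\In f)^+$. The function $\In f^+-\Out f^+$ is therefore at least $-\delta_{h_0}$, and it sums to zero. So $f^+$ is an admissible flow, ending at some $h'$.

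If the next edge of the auxiliary walk has $f<0$, the step leaves $f^+$ unchanged. Otherwise both edges out of $h$ have $f\ge0$, since a rotor step uses an edge of smallest value. In that case
\[
\In f^+(h)-\Out f^+(h)\ge\In f(h)-\Out f(h)=1-\delta_{h_0}(h),
\]
so $h'=h$, and the step is also a rotor step of $f^+$.

Initially $f^+=0$. The alternating series is thus the auxiliary walk with the steps along negative edges deleted. In pass $k$ the edge $e$ is met with value $k-1-D(e)$, so it is deleted exactly when $D(e)\ge k$. Since $D\le|h_0|$, nothing is deleted after pass $|h_0|$. Finally, $x^{f^+}\le x^f$ shows that the maximum of $X$ is attained in the periodic part.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}(c)]
Suppose that $h_0\ne h_0'$ give the same cyclic trail. In the periodic part, $x_h=1$ exactly when the last departure from $h$ was by `1'. The two series therefore reach states with the same $x$ and the same history. The difference $d$ of their edge counts satisfies
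\[
d(h0)=d(h1)=:\kappa(h),\qquad \Out d-\In d=\delta_{h_0}-\delta_{h_0'} .
\]
Here $\Out d(h)-\In d(h)$ is the sum of $\kappa(h)-\kappa(v)$ over the two predecessors $v$ of $h$. In particular, $\kappa$ is not constant. Let $A$ be the set on which $\kappa$ is largest. Each edge entering $A$ contributes at least one to this sum at its endpoint, so exactly one edge enters $A$, and it does so at $h_0$. As in-degrees equal out-degrees, exactly one edge leaves $A$.

Let $p$ be the first $m-1$ bits of $h_0$. Its predecessors $0p$ and $1p$ lie on opposite sides of the cut. Call these sides $A_0$ and $A_1$ respectively. The other history beginning with $p$ has the same predecessors, and hence lies outside $A$. So the only edge from $A_0$ to $A_1$ begins with $0p$, and the only edge from $A_1$ to $A_0$ begins with $1p$.

Every history can be reached from $0^m$ by edges beginning with `0'. Hence $0^m\in A_0$, and likewise $1^m\in A_1$. The direct path from $0^m$ to $1^m$ crosses the cut, so $p$ has the form $0^i1^j$. The direct path back shows that $p$ also has the form $1^{i'}0^{j'}$. Thus $p$ is constant. The same holds for $h_0'$, so only the four listed seeds can coincide.

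After one step, $B(0^m)$ is at history $0^{m-1}1$ with $x=\delta_{0^m}$, which is the initial state of $B(0^{m-1}1)$. After two steps, the alternating series from $1^m$ is at $1^{m-1}0$ with $x=0$. Both stated coincidences therefore occur. For $m\ge2$ these two trails differ, because the string $1^n$ is followed by $01$ in the first and by $00$ in the second.
\end{proof}

\subsection{Bit-string statistics along the trail}

\begin{proof}[Proof of Eq.~\eqref{amp}]
In the periodic part, the flow is, up to a constant, $F+\mathbf 1_U$. Here $U$ is the set of edges already used in the current pass, and
\[
F(e)=|u|-D(e)=\max_r\sum_iu_{i+r}e_i ,
\]
with indices modulo $n$. In this proof, $\E$ denotes the average over a uniformly random edge, and $S=\sum_i\epsilon_i$. We have $X=\sum_ef(e)\epsilon_n(e)$. By Eq.~\eqref{shift}, replacing $\epsilon_n$ by $S/n$ changes this sum by at most $2m$. Since $\E|S|\le\sqrt n$,
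\[
X/P=(2/n)\,\E[FS]+O(n^{-1/2}).
\]
Put $\bar u=|u|/n=\rho+O(1/n)$. Then $2F=|u|+\bar uS+H$, where
\[
H=\max_r\ell_r,\qquad \ell_r=\sum_i(u_{i+r}-\bar u)\,\epsilon_i .
\]
As $\E S=0$ and $\E S^2=n$, we obtain $X/P=\rho+\E[HS]/n+O(n^{-1/2})$.

To bound $\E[HS]$, we smooth the maximum, as in Ref.~\cite{chatterjee}. For real $\epsilon$ and $\beta>0$, let $H_\beta=\beta^{-1}\ln\sum_r\exp(\beta\ell_r)$. Then $0\le H_\beta-H\le(\ln n)/\beta$. The derivative $\partial_iH_\beta$ is the mean of $u_{i+r}-\bar u$ under weights proportional to $\exp(\beta\ell_r)$. The third derivative $\partial_i^3H_\beta$ is $\beta^2$ times the corresponding third central moment. Therefore
\[
\sum_i\partial_iH_\beta=0,\qquad|\partial_i^3H_\beta|\le\beta^2 .
\]
Averaging over $\epsilon_i=\pm1$ gives $\E[\epsilon_iH_\beta]=\E\,\frac12\int_{-1}^1\partial_iH_\beta\,d\epsilon_i$. By the trapezoid rule, this differs from $\E[\partial_iH_\beta]$ by at most $\beta^2/3$. Summing over $i$ gives $|\E[H_\beta S]|\le n\beta^2/3$, and hence
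\[
\frac{|\E[HS]|}{n}\le\frac{\beta^2}3+\frac{\ln n}{\beta\sqrt n}.
\]
The choice $\beta^3=(\ln n)/\sqrt n$ completes the proof.
\end{proof}

\section{The $w_{max}=1/2$ states}

\subsection{Locking and success rates}

\begin{proof}[Proof of Theorem~\ref{t1}(b)]
Along the alternating series, Lemma~\ref{l1}(a) gives $g_h=0$ when $x_h=0$, and $g_h=\gamma_X\ge\gamma_J$ when $x_h=1$. For $\lambda<\gamma_J$ the game therefore follows this series.

Now let $\lambda\ge\gamma_J$. Let $K\le J$ be the smallest $j\ge1$ with $\gamma_j\le\lambda$, and let $b(t)$ be the $K$th largest entry of $x(t)$. If $x_h\le b$, then by Lemma~\ref{l1}(b), $g_h$ is at most the average of $g$ over the $K$ largest entries. By Lemma~\ref{l1}(c), that average is at most $\gamma_K$. Thus
\begin{equation}\label{ratchet}
\text{a history with }x_h\le b\text{ is always followed by `1'.}
\end{equation}
In particular, $b$ never decreases. The game follows the alternating series until $X$ first equals $K$, which must happen since $K\le J$. From then on $b\ge1$.
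\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Equation~\eqref{amp} has been proved, and it gives the asymptotics of $\gamma_J$. In each period, $P$ turns have outcome `1', with $n_1/N=1/2$. The other $P$ turns have outcome `0', with $n_1/N=(1+\gamma_X)/2$. Hence
\begin{equation}\label{meanw}
\langle w\rangle=\frac12-\frac1{4P}\sum\gamma_X ,
\end{equation}
where the sum is over the latter turns. By Eq.~\eqref{amp}, every term is $(1+o(1))(\pi\rho P)^{-1/2}$, uniformly. This gives both parts of Eq.~\eqref{vol}.
\end{proof}

For $m=1$, the sum in Eq.~\eqref{meanw} is $\gamma_2+\gamma_1=7/8$, and $J=2$. We recover the values $\langle w\rangle=25/64$ and $L=11N/16$ of Ref.~\cite{chan}.

\subsection{Resource level at the transition}

Leaving the alternating series does not by itself raise $w_{max}$, because the system might settle into another balanced state. We now exclude this in the range covered by Theorem~\ref{t3}.

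\begin{proof}[Proof of Theorem~\ref{t3}]
Let $\lambda\ge\max(\gamma_J,\frac32\gamma_P)$, and keep $K$ and $b$ as above. If $K=1$, then $\lambda\ge1/2$ and every outcome is `1'. We may therefore assume $K\ge2$. The constants below may depend on $m$ and $\lambda$.

\emph{Step 1: $b$ controls all scores.} The largest entry of $x$ increases only when it has $g_h\le\lambda$. By Lemma~\ref{l1}(b), all histories then have $g_h\le\lambda$. Apply Lemma~\ref{l1}(c) at such a time to the set $A$ of the $K-1$ largest entries:
\[
\gamma_{K-1}\sum_Ax_h\le\lambda X\le\lambda\sum_Ax_h+\lambda Pb .
\]
Since $b$ never decreases, at all times
\begin{equation}\label{top}
\max_hx_h\le Cb+1,\qquad C=\lambda P/(\gamma_{K-1}-\lambda).
\end{equation}

\emph{Step 2: $b$ reaches $2$.} Suppose not. Then $x$ is bounded, and by Lemma~\ref{l4} every edge is used infinitely often. We know that $x\in\{0,1\}^P$ up to and including the time at which $b$ becomes $1$. By Eq.~\eqref{ratchet}, every entry is eventually at least $1$.

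Assume first that no entry ever reaches $3$. Eventually $x\in\{1,2\}^P$, with outcome `1' at $x_h=1$ and outcome `0' at $x_h=2$. Subtract the closed flow $e\mapsto|e|$ from the edge counts. This lowers every $x_h$ by one, and leaves an admissible flow evolving by rotor steps. By Lemma~\ref{l5} and Theorem~\ref{t1}(a), at some time $J\ge K$ entries of $x$ equal $2$. Then $b=2$, a contradiction.

Assume instead that some entry reaches $3$, and let $c\in\{0,1,2\}^P$ be the state just before this first happens. At that time $b=1$, and some $h$ has $c_h=2$ and $g_h(c)\le\lambda$. We claim that afterwards $x\ge c$, and that the outcome `0' occurs only at entries of size at least $3$.

Indeed, let $x\ge c$. Entries of size at most $1$ are covered by Eq.~\eqref{ratchet}. If $x_{h'}=2$, let $c'$ be $c$ with the entries $h$ and $h'$ exchanged. Then $x\ge c'$, and Lemma~\ref{l2}(b) gives
\[
g_{h'}(x)\le g_{h'}(c')=g_h(c)\le\lambda .
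\]
Only entries of size at least $3$ can therefore decrease, which preserves $x\ge c$. The claim follows by induction. Since every history is followed by `0' infinitely often, all entries are eventually at least $2$. This is again a contradiction.

\emph{Step 3: $b$ grows linearly.} Let $b(t)\ge2$ and $M=2Cb(t)+1$. Take two consecutive intervals $[t,t']$ and $[t',t'']$, each of $\lfloor2P^2(M+1)\rfloor+1$ turns. We claim that $b(t'')\ge\frac43b(t)$.

This is clear if $b(t'')\ge2b(t)$. Otherwise Eq.~\eqref{top} gives $0\le x_h\le M$ throughout. By Lemma~\ref{l4}, every history is then followed by `0' in each interval. Just before its last `0' in the first interval, a history has $x_h>b(t)$, by Eq.~\eqref{ratchet}. So all entries are at least $b(t)$ at time $t'$, and they remain so. Just before its last `0' in the second interval, a history has $x_h>\frac32b(t)$, by Lemma~\ref{l2}(a). At time $t''$, all entries are therefore at least $\lfloor\frac32b(t)\rfloor\ge\frac43b(t)$. This proves the claim.

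Iterating gives times $t_i$ and a constant $C'$ such that
\[
t_{i+1}-t_i\le C'b(t_i)\le3C'[b(t_{i+1})-b(t_i)].
\]
For $t_i\le t\le t_{i+1}$, it follows that $t-t_0\le4C'b(t_i)\le4C'X(t)$. By Eq.~\eqref{wmax}, $\liminf w_{max}>1/2$. Together with Theorem~\ref{t1}(b), this proves Eq.~\eqref{bracket}. If $\rho\le\rho_1<4/9$, Eq.~\eqref{amp} gives $\gamma_J\ge\frac32\gamma_P$ for large $m$, so the two bounds agree.

\emph{Step 4: the seed $0^m$.} Here $D=0$, and the alternating series repeats the prefer-one sequence. This is the complement of the lexicographically least de Bruijn sequence of order $n$ \cite{martin,fred}. Cooper and Heitsch \cite{ch} proved that the largest absolute difference between the numbers of zeros and ones in an initial segment of that sequence is $\Theta(2^n\ln n/n)$. Thus $J=\Theta(P\ln m/m)$, and $\lambda_c=\gamma_J$ has the stated order.

\emph{Step 5: the seed $1^m$.} Here $D(e)=\max(m-|e|,0)$. Every pass begins with the edges $1^n$ and $1^m0$, so $x_{1^m}=1$ only just after the first step of a pass. At that moment of pass $k$, we have $x_{0^m}=1$ only if $k\ge m+1$. For $k=m+1$, the edge counts at that moment are exactly $|e|$. The alternating series therefore first reaches $x=(1,\dots,1)$ after $\sum_e|e|=nP$ turns, at history $1^m$. In particular $J=P$.

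Let $\gamma_P\le\lambda<\gamma_P+4^{-P}$, and let $x\in\{j,j+1\}^P$ with $j\ge0$. An entry equal to $j$ is followed by `1', by Eq.~\eqref{ratchet}. If $x$ is not constant, then with positive probability $\sum_h\xi_h=0$ and $\xi\cdot x\ne0$. The last inequality in Lemma~\ref{l1}(c), with $A$ the set of all histories, is then strict. By Lemma~\ref{l1}(b), the entries equal to $j+1$ have $g_h>\gamma_P$. Both numbers are multiples of $4^{-P}$, so $g_h>\lambda$.

Starting from $x=(j,\dots,j)$ at history $1^m$, the game thus repeats the first $nP$ outcomes of the alternating series. It arrives at $x=(j+1,\dots,j+1)$ with the same history. Hence $w_{max}\to\frac12+\frac1{2n}$, and $\lambda_c(1^m)=\gamma_P$.
\end{proof}

\subsection{Perturbations and finite populations}

\begin{proof}[Proof of Theorem~\ref{t4}]
(a) Dictated outcomes may make entries of $x$ negative. If $x_h\le0$, then $g_h\le0$, and an undictated outcome is `1'. Put $R^2=\sum_h\max(1,x_h^2)$. If $x_h\ge1$, Eq.~\eqref{window} gives $g_h\ge\frac12\Pr(Z\in\{-1,0\})=\Pr(Z+\xi_h=0)$. By Fourier inversion,
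\[
g_h\ge\int_{-\pi}^{\pi}\frac{d\theta}{2\pi}\cos^2\frac\theta2\prod_{h'\ne h}\cos^2\frac{\theta x_{h'}}2
\ge\int_{-2/R}^{2/R}\frac{d\theta}{2\pi}\Big(1-\frac{R^2\theta^2}4\Big)=\frac4{3\pi R}.
\]
This exceeds $\lambda$ when $R\le\sqrt P+q$. In that range an undictated outcome is `1' exactly when $x_h\le0$, and such a turn does not increase $R$. Initially $R=\sqrt P$, and each dictated turn increases $R$ by at most one. So $R\le\sqrt P+q$ at all times.

By Lemma~\ref{l4}, every history recurs infinitely often. After the last dictated turn, each $x_h$ therefore moves into $\{0,1\}$ and stays there. The edge counts, including the dictated turns, then form an admissible flow for the original seed, evolving by rotor steps. By Lemma~\ref{l5}, the system ends on $B(h_0)$.

(b) Feed the alternating series to the finite population. At any fixed turn, the $N$ actions are independent, and each is `1' with probability $(1+g_h)/2$. For these actions to produce the other outcome, $n_1/N$ must deviate from its mean by at least $\eta/2$ in a specified direction. By Hoeffding's inequality \cite{hoeffding}, this has probability at most $\exp(-N\eta^2/2)$. If it happens in none of the first $T$ turns, the actual game follows the alternating series throughout them. A union bound completes the proof.
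\end{proof}

\section{Discussion}

We have shown that the locked state of the B-A-R model is a family of states labelled by the seed. The reason is a conservation law. The scores are differences of edge counts, and these counts form a flow whose source stays at the seed. In the locked state, Lemma~\ref{l3} forces the counts at the end of each pass to be monotone and rotation invariant. This spreads the influence of one node over the whole history space.

The locking mechanism extends to any $s\ge2$. For $x\in\{0,1\}^P$ with $j$ ones, $\gamma_j$ in Lemma~\ref{l1}(a) is replaced by the expected maximum of $s$ independent averages of $j$ random signs. This is nonincreasing in $j$ by Jensen's inequality. With this replacement, the game again produces the alternating series exactly when $\lambda<\gamma_J$.

One question is left open. The level $\gamma_J$ at which the outcome series first changes is exact for every seed. We have proved that the plateau in $w_{max}$ ends there only when $\gamma_J\ge\frac32\gamma_P$ or $h_0=1^m$. For the other seeds, including typical random ones, we have only Eq.~\eqref{bracket}. For a random seed and large $m$, its two bounds differ by about $6\%$. We conjecture that $\lambda_c=\gamma_J$ for all seeds. It would also be interesting to know whether the seed affects the transitions between the higher fractional states.

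\end{document}
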